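\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}

\title{\bf Exact Convergence Rates and QQ Plot Limits for Residuals of Regression Models with Semicontinuous Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Insurance claims and medical costs are often zero and otherwise continuously distributed. For regression models with such outcomes, Yang (2024a) introduced residuals based on two probability integral transforms. Assuming, among other things, that the probability of zero has a bounded density across the population, Yang proved that a single residual approaches its model error at rate $n^{-1/2}$. We determine the rate without any condition on that distribution. It is the probability that the first transform falls in a window of radius $n^{-1/2}$ around its observed value. The root-$n$ limit always holds for positive outcomes. For zero outcomes, apart from an explicit degenerate case, it holds if and only if the probability of zero has an absolutely continuous distribution. The QQ plot is more stable than the residuals that form it: it satisfies a root-$n$ functional central limit theorem even when they converge more slowly. We also give a goodness-of-fit test that has asymptotically exact level for continuous, discrete and mixed covariates. The results extend to count outcomes and to out-of-sample validation.
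\end{abstract}

\section{Introduction}

A policyholder's yearly claim, a patient's medical spending and a day's rainfall all equal zero with positive probability and vary continuously otherwise. Such semicontinuous outcomes are usually related to covariates by a two-part model (Duan et al., 1983), a Tobit model (Tobin, 1958) or a Tweedie model (J{\o}rgensen and de Souza, 1994).

The mass at zero makes these models hard to check. The residuals of Cox and Snell (1968) are not uniform under the true model, and those of Dunn and Smyth (1996) depend on simulated noise. Yang (2024a) restored uniformity without randomization by applying a second probability integral transform. Yang (2024b) used the same construction for discrete outcomes, and Resin, Yang and Gneiting (2026) studied the associated notion of calibration for general real outcomes.

Theorem 2.1 of Yang (2024a) gives the limiting distribution of $\sqrt n$ times the difference between one residual and its model error. It assumes a bounded density for the probability of zero, a Lipschitz bound that is uniform in the covariates, and differentiability of a function that involves the unknown covariate distribution. The first condition can fail in a Tobit model with normal covariates, and the second fails in the first simulation design of that paper; see Section~\ref{sec:ex}. Moreover, a limit for one residual does not tell an analyst how far the whole QQ plot may stray from the diagonal.

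Limits for whole residual distributions are known in neighboring settings. Durbin (1973) and Loynes (1980) treated continuous outcomes. For discrete outcomes, Kheifets and Velasco (2017) and Yang, Genest and Ne\v{s}lehov\'a (2026) built bootstrap tests on a different, nonrandomized transform. Andrews (1997) compared an empirical distribution with its model-based counterpart, as we do below. Stute and Zhu (2002) cumulated residuals along an estimated linear predictor, and Li et al. (2026) did so for the Tobit model, assuming that the true predictor is continuously distributed. The general theory of pseudo-observations (Ghoudi and R\'emillard, 1998; van der Vaart and Wellner, 2007) handles indicator functions through smoothness conditions, such as a continuous density, that we wish to avoid.

In this article, we strengthen Yang's theorem in three ways. First, we find the rate of a residual for an arbitrary distribution of the probability of zero. The bounded density is thereby replaced by absolute continuity, which is also necessary outside a degenerate case. Second, we derive the limit of the entire QQ plot, for which no density is needed. Third, we calibrate the plot by a method that stays valid when the probability of zero has atoms, although individual residuals may then be inconsistent.

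Section~\ref{sec:main} states the results, Section~\ref{sec:ex} works out examples, and Section~\ref{sec:con} concludes. The assumptions and proofs are in the appendix.

\section{Residuals for Regression Models with Semicontinuous Outcomes}\label{sec:main}

Let $W=(X,Y)$ have law $P$, and let $W_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent with that law. Throughout, the model is correctly specified: given $X=x$, the outcome has distribution function $F(\cdot|x,\beta_0)$, with $\beta_0\in\mathbb R^k$. We suppose that all atoms of all $F(\cdot|x,\beta)$ lie in a fixed countable set $\A$. Semicontinuous outcomes have $\A=\{0\}$, and counts have $\A=\{0,1,\dots\}$. Put
\[
U_\beta=F(Y|X,\beta),\qquad c(s|x,\beta)={\Pr}_\beta(U_\beta\le s\mid X=x).
\]
Write $U=U_{\beta_0}$ and $c(s|x)=c(s|x,\beta_0)$, and let $\mu$ and $H$ be the law and the distribution function of $U$. With $\hat\beta$ the maximum likelihood estimator and $\hat U=U_{\hat\beta}$, the model error and the residual are
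\[
r=H(U),\qquad \hat r=\hat H(\hat U),\qquad\text{where}\quad \hat H(s)=\frac1n\sum_{j=1}^n c(s|X_j,\hat\beta).
\]
A subscript $i$ denotes evaluation at $W_i$. The error $r$ is uniform exactly when $H$ is continuous.

For a semicontinuous outcome, let $p_0(x,\beta)$ be the probability of zero and let $K$ be the distribution function of $p_0=p_0(X,\beta_0)$. Then $c(s|x,\beta)=s1\{p_0(x,\beta)\le s\}$ and $H(s)=sK(s)$ on $[0,1]$, and $\hat r$ is the residual of Yang (2024a).

\subsection{Theoretical Properties}

Let $\dot l$ be the score at $\beta_0$, $I$ the Fisher information, and $\dot U$ the gradient of $U_\beta$ at $\beta_0$. Let $\Pn$ be the empirical measure, $\G_n=\sqrt n(\Pn-P)$, and $a(s)=\E\{\dot l\,1(U\le s)\}$. The rate of a residual is governed by
\[
q_n(u)=\mu\big([u-n^{-1/2},\,u+n^{-1/2}]\big).
\]
Let $S$ be the set of $u$ for which $\mu([u-\epsilon,u+\epsilon])/\epsilon\to\infty$ as $\epsilon\downarrow0$. This set is Lebesgue null and carries the singular part of $\mu$, including its atoms. Off $S$, the law $\mu$ has density $h=H'$ (Rudin, 1987, Theorems 7.14 and 7.15). Hence, almost surely, $\sqrt n\,q_n(U)$ tends to $2h(U)\in(0,\infty)$ if $U\notin S$ and to infinity if $U\in S$.

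When $\mu(S)>0$, let $W^*$ be such that $W$ and $W^*$ are independent and identically distributed given $U$, and put
\[
\kappa=\Pr\{\dot U(W)=\dot U(W^*)\mid U\in S\}.
\]
Thus $\kappa=0$ if, on $\{U\in S\}$, the conditional law of $\dot U$ given $U$ has no atoms. The value $\kappa=1$ occurs only in the degenerate case where $\dot U$ is a function of $U$ on that event.

\begin{theorem}\label{t1}
Suppose that Assumptions \ref{a1}--\ref{a3} in the appendix hold. Let $W$ be either a new observation, independent of the sample, or the sample member $W_1$.
\begin{enumerate}
\item[(a)] The ratio $(\hat r-r)/q_n(U)$ is bounded in probability. If the function $L$ in Assumption~\ref{a2} is bounded, then also $\max_i|\hat r_i-r_i|=O_p\{\sup_u q_n(u)\}$.
\item[(b)] On the event $\{U\notin S\}$,
\[
\sqrt n(\hat r-r)=\G_n\psi_W+o_p(1),\qquad
\psi_W(x,y)=c(U|x)+d(W)^\top I^{-1}\dot l(x,y),
\]
where $d(W)=a(U)+h(U)\{\dot U-\E(\dot U|U)\}$. On this event, $\sqrt n(\hat r-r)$ converges in distribution to $\sigma(W)\xi$, where $\xi$ is standard normal and independent of $W$, and
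\[
\sigma^2(W)=\mathrm{Var}\{c(u|X)\}\big|_{u=U}+d(W)^\top I^{-1}d(W).
\]
\item[(c)] If $W$ is a new observation and $\mu(S)>0$, then
\[
\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \Pr\{|\hat r-r|\le\epsilon\,q_n(U)\mid U\in S\}\le\sqrt\kappa .
\]
\end{enumerate}
In particular, $\sqrt n(\hat r-r)$ converges in distribution if $H$ is absolutely continuous. If $H$ is not absolutely continuous and $\kappa<1$, then for a new observation $\sqrt n(\hat r-r)$ is not bounded in probability.
\end{theorem}

When $\kappa=0$, parts (a) and (c) show that $q_n(U)$ is the exact order of $\hat r-r$ on $\{U\in S\}$.

For semicontinuous outcomes, $\mu(du)=K(u)\,du+u\,K(du)$. The first term comes from the positive outcomes and the second from the zeros. Positive outcomes therefore always fall under part (b), and $H$ is absolutely continuous if and only if the law of $p_0$ is absolutely continuous on $(0,1]$. Splitting $\E\{\dot U1(U\le u)\}$ in the same way and differentiating in $u$ gives
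\[
d(W)=\{K(U)+UK'(U)\}\dot U-UK'(U)\,\E(\dot p_0\mid p_0=u)\big|_{u=U},
\]
where $\dot p_0$ is the gradient of $p_0(X,\beta)$ at $\beta_0$. This is the formal derivative of the model error with respect to $\beta$. The limit in (b) thus has the form found by Yang (2024a), but the derivative need not be assumed to exist or to be bounded.

We now turn to the QQ plot. Let $R_n$ and $H_n$ be the empirical distribution functions of the $\hat r_i$ and of the $\hat U_i$, respectively, and let
\[
T_n=\sqrt n\,\sup_s|H_n(s)-\hat H(s)|.
\]

\begin{theorem}\label{t2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{enumerate}
\item[(a)] We have $\sqrt n\max_i|R_n(\hat r_i)-\hat r_i|\le T_n=O_p(1)$.
\item[(b)] Suppose also that
\begin{equation}\label{noatom}
\Pr(Y\in\A,\ U_\beta=s)=0\quad\text{for all $s$ and all $\beta$ in a neighborhood of $\beta_0$.}
\end{equation}
Then $\sqrt n\{R_n(t)-t\}$ converges weakly in $\ell^\infty[0,1]$ to a continuous centered Gaussian process, and its supremum norm is $T_n+o_p(1)$. For $t=H(s)\le t'=H(s')$, the limiting covariance is
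\[
\Gamma(t,t')-a(s)^\top I^{-1}a(s'),\qquad\text{where}\quad \Gamma(t,t')=t-\E\{c(s|X)c(s'|X)\}.
\]
\end{enumerate}
\end{theorem}

For semicontinuous outcomes, \eqref{noatom} holds if $p_0(X,\beta)$ has no atoms, and $\Gamma(t,t')=t(1-s')$. No density appears in the limit. The term that can slow down an individual residual is common to $H_n$ and $\hat H$, so it cancels. In the plot, it moves points along the diagonal and not away from it.

The proof also shows that adding an independent centered Gaussian process to the limit gives a Brownian bridge. By the inequality of Anderson (1955), the usual Kolmogorov band is then asymptotically conservative. To get the exact level, we use multipliers, in the manner of Su and Wei (1991). Let $\hat l_i$ be the score of $W_i$ at $\hat\beta$, and put
\begin{gather*}
\hat I=\frac1n\sum_i\hat l_i\hat l_i^\top,\qquad \hat a(s)=\frac1n\sum_i\hat l_i1(\hat U_i\le s),\\
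\hat\varphi_i(s)=1(\hat U_i\le s)-c(s|X_i,\hat\beta)-\hat a(s)^\top\hat I^{-1}\hat l_i .
\end{gather*}
Draw symmetric random signs $\xi_{ij}$, independent of each other and of the data, and set
\[
T_{n,j}=\sup_s\Big|n^{-1/2}\sum_i\xi_{ij}\hat\varphi_i(s)\Big|,\qquad j=1,\dots,B.
\]
The model is not refitted.

\begin{theorem}\label{t3}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, and fix $B\ge1$. Whether or not \eqref{noatom} holds, the $p$-value
\[
\frac{1+\#\{j:T_{n,j}\ge T_n\}}{B+1}
\]
converges in distribution to the uniform law on $\{1/(B+1),2/(B+1),\dots,1\}$.
\end{theorem}

The difficult case is that in which $H$ has atoms. The estimation error then decides how tied values of $U$ are ordered, and the limit law of $T_n$ is a mixture over the direction of that error. Holding $\hat\beta$ fixed gives the multiplier statistics the same direction. By Theorem~\ref{t2}, the resulting critical value, divided by $\sqrt n$, gives a simultaneous band for the points $(R_n(\hat r_i),\hat r_i)$. Its asymptotic coverage is at least nominal, and it is exact under \eqref{noatom}.

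\subsection{Evaluation of Predictive Distributions}

Yang (2024a) also proposed out-of-sample errors. They are computed like $\hat r_i$ from a held-out sample of size $m$, with $\hat H$ averaged over the held-out covariates and $\hat\beta$ taken from the original sample. Let $\tilde R_m$ be their empirical distribution function.

\begin{corollary}\label{c1}
Let the conditions of Theorem~\ref{t2}(b) hold. Suppose that the held-out sample is an independent random sample from $P$, with $m\to\infty$ and $m/n\to\lambda<\infty$. Then $\sqrt m\{\tilde R_m(t)-t\}$ converges weakly to a centered Gaussian process with covariance $\Gamma(t,t')+\lambda\,a(s)^\top I^{-1}a(s')$.
\end{corollary}

Estimation thus narrows the fluctuations of the in-sample plot and widens those of the out-of-sample plot. The two plots need different bands.

\section{Examples}\label{sec:ex}

\subsection{Two-Part, Tobit and Tweedie Models}

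Suppose that the square root of the conditional density is continuously differentiable in $\beta$ as a map into $L_2$, with conditional information $I(\beta|x)$. The density is then continuously differentiable as a map into $L_1$. Assumption~\ref{a2} follows with $L(x)=\sup_\beta\{\mathrm{tr}\,I(\beta|x)\}^{1/2}$, the supremum being over a ball around $\beta_0$, provided that this function is integrable. For Tobit models, and for logistic regression combined with a gamma, lognormal or GB2 law with log-linear scale, $L(x)\le C(1+|x|)$. For a Tweedie model with log link, the information is at most that of the latent Poisson count and gamma summands, so $L(x)\le Ce^{C|x|}$. Normal covariates are allowed in every case.

In all these models $p_0(x,\beta)=\Lambda(x^\top\gamma,\theta)$, where $\beta=(\gamma,\theta)$ and $\Lambda$ has a nonvanishing derivative in its first argument. The sublevel sets of $p_0$ are half-spaces, which gives Assumption~\ref{a3}. If two covariate vectors for the zero part have the same $p_0$, they have the same linear predictor. If they also have the same gradient in $\gamma$, they are equal. Since ties in $U$ occur almost surely only between zeros, Assumption~\ref{a4}(ii) follows.

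The earlier conditions are more restrictive. In a Tobit model with normal covariates, $p_0=\Phi(V)$ with $V\sim N(\alpha,\tau^2)$. Its density at $\Phi(z)$ is $\phi\{(z-\alpha)/\tau\}/\{\tau\phi(z)\}$. This is unbounded when $\tau>1$, that is, when the linear predictor has a larger variance than the latent noise. In Section 3.1 of Yang (2024a), the largest absolute derivative of $F$ with respect to the gamma slope of the normal covariate $x_1$ is proportional to $\{1-p_0(x)\}|x_1|$, so there is no uniform Lipschitz constant. In both examples $K$ is absolutely continuous, and Theorem~\ref{t1}(b) applies with probability one.

\subsection{Singular Probabilities of Zero}

Let $K$ be any nondegenerate distribution on a compact subinterval of $(0,1)$. Let $X_1$ be the logit of a draw from $K$, and let $X_2$ be independent and uniform on $(-1,1)$. Consider a two-part model with a known exponential positive part and
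\[
\mathrm{logit}\,p_0(X,\beta)=\gamma_0+\gamma_1X_1+\gamma_2X_2,\qquad \beta_0=(0,1,0)^\top.
\]
All our assumptions hold, and $p_0$ has distribution $K$. On $\{U\in S\}$ the last component of $\dot U$ is $U(1-U)X_2$, and $X_2$ is independent of $U$. Hence $\kappa=0$ whenever $\mu(S)>0$. In this model the root-$n$ rate holds \emph{if and only if} $K$ is absolutely continuous.

If $K$ is the Cantor distribution rescaled to $[1/3,2/3]$, then $r$ is exactly uniform. Yet the residual of a new zero outcome differs from $r$ by the exact order $n^{-\log2/\log9}\approx n^{-0.315}$. Condition \eqref{noatom} holds, so the QQ plot still has a Gaussian limit at rate $n^{-1/2}$.

If $K$ has two support points, the occurrence of zeros depends on a binary covariate and the analyst has included a superfluous continuous one. Then $q_n(U)$ has a positive limit for zero outcomes, and their residuals are inconsistent. The test of Theorem~\ref{t3} keeps its level.

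Finally, drop $X_2$ from the model. When $\hat\gamma_1>0$, the residual of a zero outcome is $\hat U$ times the empirical distribution function of the remaining covariate, evaluated at its observed value. It converges at rate $n^{-1/2}$ for every $K$. Here $\kappa=1$ whenever $\mu(S)>0$, so the exception in Theorem~\ref{t1} cannot be removed.

\section{Conclusions}\label{sec:con}

The accuracy of an individual residual is set by the local concentration of the first probability integral transform. The QQ plot fluctuates at the parametric rate whatever that concentration is, and it can be calibrated without estimating a density.

Our results concern a correctly specified model with a fixed number of parameters and a fixed covariate distribution. The lower bound is proved for a new observation only. We have not studied power or finite-sample accuracy. Like the plot itself, the test uses a one-dimensional summary of the fit and cannot be expected to detect every misspecification.

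\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} 6, 170--176.

Andrews, D. W. K. (1997). A conditional Kolmogorov test. \emph{Econometrica} 65, 1097--1128.

Cox, D. R. and Snell, E. J. (1968). A general definition of residuals. \emph{J. R. Stat. Soc. B} 30, 248--275.

Duan, N., Manning, W. G., Morris, C. N. and Newhouse, J. P. (1983). A comparison of alternative models for the demand for medical care. \emph{J. Bus. Econom. Statist.} 1, 115--126.

Dunn, P. K. and Smyth, G. K. (1996). Randomized quantile residuals. \emph{J. Comput. Graph. Statist.} 5, 236--244.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. \emph{Ann. Statist.} 1, 279--290.

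Ghoudi, K. and R\'emillard, B. (1998). Empirical processes based on pseudo-observations. In \emph{Asymptotic Methods in Probability and Statistics}, 171--197. North-Holland.

J{\o}rgensen, B. and de Souza, M. C. P. (1994). Fitting Tweedie's compound Poisson model to insurance claims data. \emph{Scand. Actuar. J.}, 69--93.

Kheifets, I. and Velasco, C. (2017). New goodness-of-fit diagnostics for conditional discrete response models. \emph{J. Econometrics} 200, 135--149.

Li, X., Song, X., Wang, X. and Zhang, F. (2026). A multiplier bootstrap score test for Tobit specification. arXiv:2610.28169.

Loynes, R. M. (1980). The empirical distribution function of residuals from generalised regression. \emph{Ann. Statist.} 8, 285--298.

Resin, J., Yang, L. and Gneiting, T. (2026). Hierarchies of calibration: classification meets regression. arXiv:2606.03245.

Rudin, W. (1987). \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill.

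Stute, W. and Zhu, L.-X. (2002). Model checks for generalized linear models. \emph{Scand. J. Statist.} 29, 535--545.

Su, J. Q. and Wei, L. J. (1991). A lack-of-fit test for the mean function in a generalized linear model. \emph{J. Amer. Statist. Assoc.} 86, 420--426.

Tobin, J. (1958). Estimation of relationships for limited dependent variables. \emph{Econometrica} 26, 24--36.

Tsirelson, B. S. (1975). The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab. Appl.} 20, 847--856.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

van der Vaart, A. W. and Wellner, J. A. (2007). Empirical processes indexed by estimated functions. \emph{IMS Lecture Notes Monogr. Ser.} 55, 234--252.

Yang, L. (2024a). Diagnostics for regression models with semicontinuous outcomes. \emph{Biometrics} 80, ujae007. Numbering follows arXiv:2401.06347.

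Yang, L. (2024b). Double probability integral transform residuals for regression models with discrete outcomes. \emph{J. Comput. Graph. Statist.}, doi:10.1080/10618600.2024.2303336.

Yang, L., Genest, C. and Ne\v{s}lehov\'a, J. G. (2026). A goodness-of-fit test for regression models with discrete outcomes. \emph{Canad. J. Statist.}, e70046.

}

\appendix
\section{Proofs}

We write VW for van der Vaart and Wellner (1996), and we take all function classes to be suitably measurable in the sense of that book. Let $\Theta$ be a ball centered at $\beta_0$.

\begin{assumption}\label{a1}
The score satisfies $\E(\dot l|X)=0$, the matrix $I=\E(\dot l\dot l^\top)$ is finite and nonsingular, and
$Z_n:=\sqrt n(\hat\beta-\beta_0)=I^{-1}\G_n\dot l+o_p(1)$.
\end{assumption}

\begin{assumption}\label{a2}
Let $\dot F(y|x)=\E\{\dot l\,1(Y\le y)|X=x\}$. There is a function $L$ with $\E L(X)<\infty$ such that, for almost every $x$,
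\begin{gather*}
\sup_y|F(y|x,\beta)-F(y|x,\beta_0)|\le L(x)|\beta-\beta_0|\quad\text{for all }\beta\in\Theta,\\
\sup_y|F(y|x,\beta)-F(y|x,\beta_0)-(\beta-\beta_0)^\top\dot F(y|x)|=o(|\beta-\beta_0|)\quad\text{as }\beta\to\beta_0.
\end{gather*}
\end{assumption}

\begin{assumption}\label{a3}
The sets $\{x:F(y|x,\beta)\le s\}$, for $y\in\A$, $\beta\in\Theta$ and $s\in\mathbb R$, form a VC class, and $\sum_{y\in\A}\Pr(Y=y)^{1/2}<\infty$.
\end{assumption}

\begin{assumption}[for Theorem \ref{t3} only]\label{a4}
(i) $n^{-1}\sum_i|\hat l_i-\dot l(W_i)|^2=o_p(1)$.
(ii) For $P\times P$-almost every pair $(w,w')$ with $U(w)=U(w')$ and $\dot U(w)=\dot U(w')$, we have $U_\beta(w)=U_\beta(w')$ for all $\beta\in\Theta$.
(iii) With positive probability, the law of $Y$ given $X$ is not supported on a finite set.
\end{assumption}

The proof in Yang (2024a) uses Assumption~\ref{a1}, the first half of Assumption~\ref{a2} with constant $L$, and a monotone single-index form for $p_0$, which implies Assumption~\ref{a3}. The second half of Assumption~\ref{a2} replaces the differentiability condition of that paper. It concerns the parametric family alone and follows from differentiability in quadratic mean of the conditional law. Assumption~\ref{a4}(i) holds if the score is continuous in $\beta$ and has a square-integrable envelope on $\Theta$.

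\medskip
Write $\delta=n^{-1/2}$. For fixed $M$, let $\Theta_n=\{\beta_0+\delta v:|v|\le M\}$. Since $Z_n=O_p(1)$, we may work on the event $\hat\beta\in\Theta_n$ and let $M$ grow afterwards. Let $\delta e_n(x)$ be the supremum over $\beta\in\Theta_n$ of the remainder in Assumption~\ref{a2}. Then $|\dot U|=|\dot F(Y|X)|\le L$ and $e_n\le2ML$, so $\E e_n\to0$ by dominated convergence.

Let $N=\{Y\notin\A\}$. On $N$, the variable $U$ equals the randomized probability integral transform, which is uniform given $X$. Hence, for Borel sets $D$,
\begin{equation}\label{leb}
\Pr(N,\ U\in D\mid X=x)\le\mathrm{Leb}(D).
\end{equation}
Let $\bar U_\beta$ equal $U$ on $N$ and $U_\beta$ off $N$, and define
\[
C_{\beta,s}=\{U_\beta\le s\},\quad \bar C_{\beta,s}=\{\bar U_\beta\le s\},\quad C_s=\{U\le s\},\quad \CC=\{\bar C_{\beta,s}:\beta\in\Theta,\ s\in\mathbb R\}.
\]
We measure the distance between sets by $P(C\triangle C')$. For a set $C$, put
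\[
\pi_C(x)=\Pr(W\in C|X=x),\qquad a_C=\E(\dot l1_C),\qquad \varphi_C=1_C-\pi_C-a_C^\top I^{-1}\dot l .
\]
The map $C\mapsto a_C$ is bounded and uniformly continuous, by the Cauchy--Schwarz inequality. When a set has a random index, $P(C)$, $\pi_C$ and $a_C$ are computed with that index held fixed.

We decompose the difference between the residual and the error as
\[
\hat r-r=(\hat r-\rho)+(\rho-r),\qquad \rho=P(C_{\hat\beta,\hat U}).
\]
The first term is always $O_p(\delta)$, by Lemmas~\ref{l1} and~\ref{l2}. The second is the change in the population rank of $W$ when $\beta_0$ is replaced by $\hat\beta$, and it determines the rate. Lemma~\ref{l3} expands it, and Lemma~\ref{l4} is needed for the test. The bracketing scheme in the first lemma is that of van der Vaart and Wellner (2007, Theorem 2.3).

\begin{lemma}\label{l1}
The classes $\{1_C\}$, $\{\pi_C\}$ and $\{\varphi_C\}$, $C\in\CC$, are Donsker, and their empirical processes are asymptotically equicontinuous for the distance $P(C\triangle C')$. Moreover,
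\[
\E\sup_{\beta\in\Theta_n,\,s}|\G_n(1_{C_{\beta,s}}-1_{\bar C_{\beta,s}})|\to0,
\qquad \sup_{\beta\in\Theta_n,\,s}P(N,\ U_\beta=s)=o(\delta).
\]
\end{lemma}

\begin{proof}
The set $\bar C_{\beta,s}$ is the disjoint union of $N\cap C_s$ and the sets $\{Y=y,\ F(y|X,\beta)\le s\}$, $y\in\A$. Each piece ranges over a VC class. By the uniform entropy maximal inequality (VW, Theorem 2.14.1), the piece for $y$ contributes at most a constant times $\Pr(Y=y)^{1/2}$ to the expected supremum of $|\G_n|$. The constant depends on neither $y$ nor $n$. The total contribution of the atoms outside a large finite set is therefore uniformly small, and $\CC$ is Donsker.

The Donsker property implies asymptotic equicontinuity in mean (VW, Corollary 2.3.12). This passes to $\{\pi_C\}$ by Jensen's inequality, because
\begin{equation}\label{jensen}
\G_n\pi_C=\E(\G_n1_C\mid X_1,\dots,X_n).
\end{equation}
The claim for $\{\varphi_C\}$ follows by linearity.

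Next, cover $\{|v|\le M\}$ by finitely many balls of radius $\zeta$ with centers in that set. Fix a center $v_0$, and put $V=U+\delta v_0^\top\dot U$ and $\eta=\zeta L+e_n$. If $\beta=\beta_0+\delta v\in\Theta_n$ and $|v-v_0|\le\zeta$, then $|U_\beta-V|\le\delta\eta$. Thus $N\cap C_{\beta,s}$ lies between the sets $D_s^\pm=N\cap\{V\le s\pm\delta\eta\}$.

To bound the size of this bracket, fix $x$ and let $\tau^2=\E(|\dot l|^2|X=x)$. Take two outcomes for which $|V-s|\le\delta\eta$, and let $\Delta$ be the distance between their values of $U$. By the Cauchy--Schwarz inequality, their values of $\dot U$ differ by at most $\tau\sqrt\Delta$. Hence $\Delta\le2\delta\eta+\delta M\tau\sqrt\Delta$, which gives $\Delta\le4\delta\eta+\delta^2M^2\tau^2$. By \eqref{leb},
\begin{equation}\label{bracket}
\sup_sP(N,\ |V-s|\le\delta\eta)\le4\delta(\zeta\E L+\E e_n)+\delta^2M^2\,\mathrm{tr}\,I .
\end{equation}
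This bounds $P(N,U_\beta=s)$, and the last claim follows on letting $n\to\infty$ and then $\zeta\to0$. Also,
\[
|\G_n(1_{C_{\beta,s}}-1_{\bar C_{\beta,s}})|\le\max_\pm|\G_n(1_{D_s^\pm}-1_{N\cap C_s})|+\sqrt n\,P(D_s^+\setminus D_s^-).
\]
By \eqref{leb}, $P\{D_s^\pm\triangle(N\cap C_s)\}\le2\delta\,\E(ML+\eta)\to0$, uniformly in $s$. Each of the families $\{D_s^+\}$, $\{D_s^-\}$ and $\{N\cap C_s\}$ consists of sublevel sets of a single function, so its bracketing numbers are polynomial, uniformly in $n$. The bracketing maximal inequality (van der Vaart, 1998, Lemma 19.36) shows that the expected supremum over $s$ of the first term tends to zero. The second term is at most $4\zeta\E L+o(1)$ by \eqref{bracket}. Take the maximum over the centers, then let $n\to\infty$ and $\zeta\to0$.
\end{proof}

\begin{lemma}\label{l2}
Let $\hat\beta$ be any estimator with $Z_n=O_p(1)$. Uniformly in $s$, with $C=C_{\hat\beta,s}$ and $\bar C=\bar C_{\hat\beta,s}$,
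\begin{align}
\sqrt n\{H_n(s)-P(C)\}&=\G_n1_{\bar C}+o_p(1),\label{e1}\\
\sqrt n\{\hat H(s)-P(C)\}&=\G_n\pi_{\bar C}+Z_n^\top a_{\bar C}+o_p(1).\label{e2}
\end{align}
\end{lemma}

\begin{proof}
Equation \eqref{e1} follows from Lemma~\ref{l1}. For each $x$, the section $\{y:(x,y)\in C\}$ is empty, the whole line, or an open or closed left half-line. Assumption~\ref{a2}, with limits in $y$ where necessary, gives
\[
|c(s|x,\hat\beta)-\pi_C(x)-\delta Z_n^\top\E(\dot l1_C|X=x)|\le\delta e_n(x).
\]
Averaging over the sample shows that the left side of \eqref{e2} equals
\[
\G_n\pi_C+Z_n^\top\Pn\E(\dot l1_C|X)+o_p(1).
\]
By Lemma~\ref{l1} and \eqref{jensen}, we may replace $\G_n\pi_C$ by $\G_n\pi_{\bar C}$. Further,
\begin{equation}\label{diff}
C\triangle\bar C\subset N\cap\{|U-s|\le\delta ML\},\qquad\text{so}\qquad \pi_{C\triangle\bar C}\le\min(1,2\delta ML).
\end{equation}
The Cauchy--Schwarz inequality and dominated convergence then allow us to replace $C$ by $\bar C$ in the second term.

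Finally, $\E\sup_{D\in\CC}|(\Pn-P)\dot l1_D|\to0$. Indeed, a Donsker class of indicators remains Donsker after multiplication by a fixed bounded function, and $\dot l$ can be truncated with arbitrarily small $L_1$ error. Conditioning on the covariates gives $\sup_{D\in\CC}|\Pn\E(\dot l1_D|X)-a_D|=o_p(1)$.
\end{proof}

The next lemma takes the place of Lemma 3.2 of van der Vaart and Wellner (2007), which needs a continuous density and continuous conditional laws. Asking only for convergence in measure removes both conditions.

\begin{lemma}\label{l3}
As a function of $u\in[0,1]$,
\[
\sup_{|v|\le M,\ |b|\le M}\left|\frac{P(U_{\beta_0+\delta v}\le u+\delta b)-H(u)}{\delta}-h(u)\{b-v^\top\E(\dot U|U=u)\}\right|
\]
tends to zero in Lebesgue measure.
\end{lemma}

\begin{proof}
For an integrable random variable $A$, put
\[
g_n(u;A)=\delta^{-1}\{P(U+\delta A\le u)-H(u)\},\qquad g(u;A)=-h(u)\E(A|U=u).
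\]
By Fubini's theorem, $\int|g_n(u;A)-g_n(u;A')|\,du\le\E|A-A'|$. The same bound holds for $g$. Suppose that $A$ takes finitely many values $\alpha_j$, and let $H_j(u)=P(A=\alpha_j,U\le u)$. Lebesgue's differentiation theorem gives, for almost every $u$,
\[
g_n(u;A)=\sum_j\frac{H_j(u-\delta\alpha_j)-H_j(u)}\delta\ \longrightarrow\ -\sum_j\alpha_jH_j'(u)=g(u;A).
\]
By approximation, $g_n(\cdot;A_n)\to g(\cdot;A)$ in measure whenever $A_n\to A$ in $L_1$.

If $|v-v_0|\le\zeta$ and $|b-b_0|\le\zeta$, the quotient in the statement lies between $g_n(u;A_n^+)$ and $g_n(u;A_n^-)$, where
\[
A_n^\pm=v_0^\top\dot U-b_0\pm\{\zeta(L+1)+e_n\}.
\]
Using finitely many centers $(v_0,b_0)$, we bound the supremum by $2\zeta h(u)\{1+\E(L|U=u)\}$ plus a function that tends to zero in measure. Let $\zeta\to0$.
\end{proof}

\begin{lemma}\label{l4}
Let $f$ and $g$ be bounded measurable functions and let $\epsilon>0$. Suppose that $1\{f(w')\le f(w)\}$ and $1\{g(w')\le g(w)\}$ differ with $P\times P$-probability at most $\epsilon^2$. Then for every $s$ there is a $t$ with $P(\{f\le s\}\triangle\{g\le t\})\le2\epsilon$.
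\end{lemma}

\begin{proof}
Let $D=\{f\le s\}$. If $P(D)\le\epsilon$, take $t<\inf g$. Otherwise let $t$ be the infimum of those $t'$ with $P(D,g>t')\le\epsilon$. Then $P(D,g>t)\le\epsilon\le P(D,g\ge t)$. The two indicators differ whenever $w\in D\cap\{g\ge t\}$ and $w'\in D^c\cap\{g\le t\}$. Hence $P(D^c,g\le t)\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
(a) On an interval $J$ of length at most $\delta$ we have $q_n\ge\mu(J)$, so $\int_Jq_n^{-1}d\mu\le1$. For a general interval it follows that
\begin{equation}\label{cover}
\int_Jq_n^{-1}\,d\mu\le1+\mathrm{Leb}(J)/\delta.
\end{equation}
In particular $\E\{\delta/q_n(U)\}\le2$. By \eqref{e2}, $\hat r-\rho=O_p(\delta)$, so $(\hat r-\rho)/q_n(U)=O_p(1)$.

On the event $\{|Z_n|\le M,\ L(X)\le M\}$, both $C_{\hat\beta,\hat U}$ and $\bar C_{\hat\beta,\hat U}$ are within distance $\Psi_n(U)$ of $C_U$, where
\[
\Psi_n(u)=P\big\{w'=(x',y'):|U(w')-u|\le\delta M^2+\delta ML(x')\big\}.
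\]
Since $r=P(C_U)$, this gives $|\rho-r|\le\Psi_n(U)$. By Fubini's theorem and \eqref{cover},
\[
\E\{\Psi_n(U)/q_n(U)\}\le1+2M^2+2M\,\E L .
\]
This proves the first claim; independence of $W$ and the sample was not used.

If $L\le L_0$, then on $\{|Z_n|\le M\}$ we have $|\rho_i-r_i|\le(1+2ML_0)\sup_uq_n(u)$ for all $i$. Since \eqref{e2} is uniform in $s$ and $\sup_uq_n(u)\ge\delta/2$, the second claim follows.

\smallskip
(b) Work on $\{U\notin S\}$. There $\Psi_n(U)\to\mu(\{U\})=0$. Equation \eqref{e2} and equicontinuity give
\[
\sqrt n(\hat r-\rho)=\G_n\pi_{C_U}+Z_n^\top a(U)+o_p(1),
\]
and $\pi_{C_u}=c(u|\cdot)$. The restriction of $\mu$ to the complement of $S$ is absolutely continuous. Therefore the supremum in Lemma~\ref{l3}, evaluated at $u=U$, tends to zero in probability. Substituting $v=Z_n$ and $b=(\hat U-U)/\delta=Z_n^\top\dot U+o_p(1)$, which are both bounded in probability, yields
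\[
\sqrt n(\rho-r)=h(U)Z_n^\top\{\dot U-\E(\dot U|U)\}+o_p(1).
\]
Adding the two displays and using Assumption~\ref{a1} proves the expansion. If $W=W_1$, the first summand of $\G_n\psi_W$ is $o_p(1)$ and may be dropped. Now apply the central limit theorem conditionally on $W$. The two terms of $\psi_W$ are uncorrelated because $\E(\dot l|X)=0$, which gives $\sigma^2(W)$.

\smallskip
(c) We show that $W$ and $W^*$, which have the same model error, receive different ranks. Take the pair independent of the sample, and mark quantities evaluated at $W^*$ with a star. Then $U^*=U$ and $r^*=r$. Let $b_n=(\hat U-U)/\delta$, and let $\nu$ be the conditional law of $\hat U$ given the sample, so that $\rho=\nu((-\infty,\hat U])$.

We first claim that, for all $\eta,\epsilon,M>0$,
\begin{equation}\label{onesided}
\Pr\big\{\nu([\hat U-\eta\delta,\hat U])\le2\epsilon q_n(U),\ |b_n|\le M\big\}\le4\epsilon\{1+(M+1)/\eta\}.
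\end{equation}
Partition the line into intervals $J$ of length $\eta\delta$. Let $J^+$ be the set of points at distance at most $(M+1)\delta$ from $J$. If $\hat U\in J$ and $|b_n|\le M$, then $q_n(U)\le\mu(J^+)$. On $\{\hat U\in J\}$, the event in \eqref{onesided} therefore implies
\[
\nu\big(J\cap(-\infty,\hat U]\big)\le2\epsilon\mu(J^+).
\]
Given the sample, $\hat U$ has law $\nu$. So the probability that $\hat U\in J$ and this inequality holds is at most $2\epsilon\mu(J^+)$. Each point lies in at most $2+2(M+1)/\eta$ of the sets $J^+$, and summing over $J$ proves \eqref{onesided}.

Let $E_n=\{|\rho-r|\le\epsilon q_n(U)\}$. Given $U$ and the sample, $E_n$ and $E_n^*$ are independent and equally likely. Jensen's inequality gives
\[
\Pr(E_n|U\in S)^2\le\Pr(E_n\cap E_n^*|U\in S).
\]
On $E_n\cap E_n^*\cap\{b_n-b_n^*>\eta\}$ we have $\nu([\hat U-\eta\delta,\hat U])\le\rho-\rho^*\le2\epsilon q_n(U)$. By \eqref{onesided} and symmetry,
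\[
\Pr(E_n|U\in S)^2\le\Pr(|b_n-b_n^*|\le\eta\mid U\in S)+\frac{2\Pr(|b_n|>M)+8\epsilon\{1+(M+1)/\eta\}}{\mu(S)}.
\]
The sequence $b_n$ is bounded in probability. Given $U\in S$, the difference $b_n-b_n^*$ converges in distribution to $Z^\top(\dot U-\dot U^*)$, where $Z\sim N(0,I^{-1})$ is independent of $(W,W^*)$. This limit is zero with probability $\kappa$. Let $n\to\infty$, $\epsilon\to0$, $M\to\infty$ and $\eta\to0$, in that order. By the portmanteau theorem, the upper limit of the right side is at most $\kappa$. Finally, on $\{U\in S\}$ we have $\hat r-\rho=O_p(\delta)$ and $q_n(U)/\delta\to\infty$, so $\rho$ may be replaced by $\hat r$. This proves (c).

The last two assertions of the theorem follow from (b), from (c), and from the divergence of $q_n(U)/\delta$ on $\{U\in S\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Subtract \eqref{e2} from \eqref{e1}. The term $P(C)$ cancels, and Assumption~\ref{a1} gives, uniformly in $s$,
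\begin{equation}\label{master}
\sqrt n\{H_n(s)-\hat H(s)\}=\G_n\varphi_{\bar C_{\hat\beta,s}}+o_p(1).
\end{equation}
Hence $T_n=O_p(1)$ by Lemma~\ref{l1}. Given $i$, choose $j$ to maximize $\hat U_j$ subject to $\hat r_j=\hat r_i$. Since $\hat H$ is nondecreasing, $R_n(\hat r_i)-\hat r_i=H_n(\hat U_j)-\hat H(\hat U_j)$. This proves (a).

For (b), shrink $\Theta$ so that \eqref{noatom} holds on it. By \eqref{noatom} and \eqref{leb}, no $\bar U_\beta$ has an atom, and in particular $H$ is continuous. By Lemma~\ref{l1}, all atoms of $U_\beta$ have mass $o(\delta)$, uniformly in $\beta\in\Theta_n$. Compare \eqref{e1} and \eqref{e2} at $s$ and at $s'\uparrow s$. Equicontinuity shows that the largest jumps of $H_n$ and $\hat H$ are $o_p(\delta)$.

For $0\le t<1$, let $s_t=\inf\{s:\hat H(s)>t\}$. Then
\[
\hat H(s_t-)\le t\le\hat H(s_t),\qquad H_n(s_t-)\le R_n(t)\le H_n(s_t).
\]
Thus $R_n(t)-t=H_n(s_t)-\hat H(s_t)+o_p(\delta)$, uniformly in $t$.

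Both $C_{\hat\beta,s}$ and $\bar C_{\hat\beta,s}$ are within distance $P(|U-s|\le\delta ML)$ of $C_s$. This tends to zero uniformly in $s$, because $H$ is uniformly continuous. Hence $\sup_s|\hat H(s)-H(s)|=o_p(1)$ and $\sup_t|H(s_t)-t|=o_p(1)$. The set $\{r\le t\}$ has the form $C_s$ and has probability $t$, so its distance from $C_{s_t}$ is $|H(s_t)-t|$. By \eqref{master} and equicontinuity,
\[
\sqrt n\{R_n(t)-t\}=\G_n\varphi_{\{r\le t\}}+o_p(1)
\]
uniformly in $t$, the case $t=1$ being trivial. In the same way, $T_n=\sup_t|\G_n\varphi_{\{r\le t\}}|+o_p(1)$. Weak convergence and continuity of the limit follow from Lemma~\ref{l1}.

In the identity $1_C-P(C)=\varphi_C+\{\pi_C-P(C)\}+a_C^\top I^{-1}\dot l$, the three families on the right are mutually uncorrelated. This gives the covariance formula and the comparison with the Brownian bridge stated after the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
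\emph{Step 1: removing the estimated quantities.} Write $\G_n^{(0)}f=\G_nf$ and $\G_n^{(j)}f=n^{-1/2}\sum_i\xi_{ij}f(W_i)$ for $j\ge1$, and put $T_{n,0}=T_n$. We claim that
\begin{equation}\label{mult}
T_{n,j}=\sup_s|\G_n^{(j)}\varphi_{\bar C_{\hat\beta,s}}|+o_p(1),\qquad j=0,\dots,B.
\end{equation}
For $j=0$ this is \eqref{master}. For $j\ge1$, use the notation of Lemma~\ref{l2}. By \eqref{diff} and the Dvoretzky--Kiefer--Wolfowitz inequality, applied to $U\pm\delta ML$ on $N$, we have $\sup_s\Pn(C\triangle\bar C)=o_p(1)$. Also $|c(s|x,\hat\beta)-\pi_{\bar C}(x)|\le\min\{1,3\delta ML(x)\}$. So the functions
\[
1_C-1_{\bar C}-c(s|\cdot,\hat\beta)+\pi_{\bar C}
\]
have $L_2(\Pn)$ norm $o_p(1)$, uniformly in $s$. Each of the four terms is, up to sign, nondecreasing in $s$ with values in $[0,1]$. Each therefore ranges over a class whose $L_2(\Pn)$ covering numbers are at most $1+\epsilon^{-2}$. Conditionally on the data, Dudley's entropy bound (VW, Corollary 2.2.8) shows that the multiplier process of these functions is uniformly $o_p(1)$.

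Assumption~\ref{a4}(i), the bound on $\Pn(C\triangle\bar C)$ and the uniform law of large numbers in the proof of Lemma~\ref{l2} give $\hat I=I+o_p(1)$ and $\sup_s|\hat a(s)-a_{\bar C}|=o_p(1)$. A conditional variance calculation gives $n^{-1/2}\sum_i\xi_{ij}\{\hat l_i-\dot l(W_i)\}=o_p(1)$. This proves \eqref{mult}.

\smallskip
\emph{Step 2: joint convergence.} The processes $C\mapsto\G_n^{(j)}\varphi_C$ on $\CC$ are asymptotically tight, by Lemma~\ref{l1} and the multiplier central limit theorem (VW, Theorem 2.9.2). They have the same covariance function. They are uncorrelated with each other and with $\G_n\dot l$, since the signs are centered and $\E(\varphi_C\dot l)=0$. Together with $Z_n$, they therefore converge weakly to independent elements $\G^{(0)},\dots,\G^{(B)},Z$. Here $Z\sim N(0,I^{-1})$, and the $\G^{(j)}$ are identically distributed centered Gaussian processes with uniformly continuous paths. We extend these paths to the closure of $\CC$, which is compact.

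\smallskip
\emph{Step 3: convergence of the index sets.} By Fubini's theorem, Lebesgue-almost every $v$ has the following property: $v^\top\{\dot U(w)-\dot U(w')\}\ne0$ for almost all pairs with $\dot U(w)\ne\dot U(w')$. Fix such a $v$, let $v_n\to v$, and put $\beta_n=\beta_0+\delta v_n$.

We claim that $1\{\bar U_{\beta_n}(w')\le\bar U_{\beta_n}(w)\}$ converges for almost every pair, to a limit determined by $v$. This is clear if $U(w)\ne U(w')$. If $U(w)=U(w')$, then by \eqref{leb} we may assume that neither point is in $N$, so that
\[
\bar U_{\beta_n}(w)-\bar U_{\beta_n}(w')=\delta\big[v^\top\{\dot U(w)-\dot U(w')\}+o(1)\big].
\]
If the gradients differ, the sign is eventually constant. If they agree, the difference is zero by Assumption~\ref{a4}(ii).

By dominated convergence and Lemma~\ref{l4}, the families $\{\bar C_{\beta_n,s}:s\in\mathbb R\}$ form a Cauchy sequence in the Hausdorff distance. They converge to a closed subset $\CC(v)$ of the closure of $\CC$. The same lemma shows that $\CC(v)$ does not depend on the sequence $v_n$. Consequently,
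\[
\sup_s|z_n(\bar C_{\beta_n,s})|\to\sup_{C\in\CC(v)}|z(C)|
\]
whenever $z_n\to z$ uniformly and $z$ is uniformly continuous. Since $Z$ has a density, \eqref{mult} and the extended continuous mapping theorem (VW, Theorem 1.11.1) show that
\[
(T_{n,j})_{j=0}^B\ \text{ converges in distribution to }\ \Big(\sup_{C\in\CC(Z)}|\G^{(j)}(C)|\Big)_{j=0}^B .
\]
Given $Z$, the coordinates of the limit are independent and identically distributed.

\smallskip
\emph{Step 4: absence of ties.} If $H$ is continuous at $s$, then $\bar C_{\beta_n,s}\to C_s$, so $C_s\in\CC(v)$. We show that $\varphi_{C_s}\neq0$ in $L_2(P)$ for some such $s$.

Given $X$, the outcome is almost surely a function of $U$. By Assumption~\ref{a4}(iii), the conditional law of $U$ thus has infinite support with positive probability. Fix a countable dense set of continuity points of $H$. By countability, there are disjoint intervals $J_0,\dots,J_{k+1}$ with endpoints in this set such that, with positive probability, $\Pr(U\in J_i|X)>0$ for every $i$. The $k+1$ functions
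\[
1(U\in J_i)-\Pr(U\in J_i|X),\qquad i=1,\dots,k+1,
\]
are linearly independent. Indeed, a vanishing combination with coefficients $\lambda_i$ makes $\sum_{i\ge1}\lambda_i1(U\in J_i)$ a function of $X$, and comparing its values on $J_i$ and $J_0$ gives $\lambda_i=0$. These functions cannot all lie in the $k$-dimensional span of the score. Hence $\varphi_{C_s}\ne0$ for some endpoint $s$.

The restriction of $\G^{(j)}$ to $\CC(v)$ is therefore a centered Gaussian element of a separable Banach space that is not almost surely zero. The distribution of its norm can have an atom only at the lower end of its support (Tsirelson, 1975). That endpoint is zero, because centered balls have positive Gaussian measure, and the norm is almost surely positive. The limiting coordinates are thus almost surely distinct. They are exchangeable, so the rank of the first is uniform, and the continuous mapping theorem completes the proof.
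\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Since $\sqrt m(\hat\beta-\beta_0)=(m/n)^{1/2}Z_n=O_p(1)$, Lemma~\ref{l2} applies to the held-out sample. Let $\tilde\G_m$ be the empirical process of that sample. The proof of Theorem~\ref{t2}(b) gives, uniformly in $t$ and with $C=\{r\le t\}$,
\[
\sqrt m\{\tilde R_m(t)-t\}=\tilde\G_m(1_C-\pi_C)-(m/n)^{1/2}Z_n^\top a_C+o_p(1).
\]
The two terms on the right are independent. Their limiting covariances are $\Gamma(t,t')$ and $\lambda\,a(s)^\top I^{-1}a(s')$.
\end{proof}

\end{document}
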